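# On the Expressiveness of Tractable Local Restrictions for the Conditional Minisum Approval Voting Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional approval elections in which a voter conditions each issue on at most one other. Amanatidis, Lampis, Markakis and Papasotiropoulos showed that the minisum outcome is efficiently computable for a constant number of voters whose dependency graphs have bounded vertex cover number. We determine, up to constant factors, how much more a restriction on individual dependency graphs can permit. Suppose that a voter's $\ell$ dependencies form a graph $G$ of maximum degree $\deg(G)$, and that the issues are labelled at random. The vertex cover restriction lets her declare $\Theta(\deg(G))$ of them. Assuming the Exponential Time Hypothesis, every restriction that is common to three or more voters, and is tractable for arbitrary domain sizes, lets her declare only $O(\deg(G)+\sqrt{\ell})$ in expectation. We then give a restriction, tractable for any constant number of voters, that attains this bound for every $G$. The impossibility result rests on an unconditional counting theorem for families of graphs in which any three members have a union of small treewidth.

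## 1. Introduction

A town has a long list of proposals to settle, and its residents see different links among them. Greta wants the library extended only if the bus line reaches it. Hugo ties a dozen small projects to the fate of the new bridge. Ines has no such central concern, but she thinks of many proposals in pairs: a crossing goes with a school, a cycle path with a station, and so on. The organizers would like a ballot on which all three can say what they mean, and they must also be able to compute the result.

Barrot and Lang [BL16] introduced conditional approval ballots for such elections and showed that the *Conditional Minisum* rule (CMS) is NP-hard. Markakis and Papasotiropoulos studied approximation [MP20] and proved that, when each issue is conditioned on at most one other, tractability is governed by the treewidth of the union of the voters' dependency graphs [MP21]. Brill et al. [BMPP23] studied proportional rules. Since no single voter controls the union, Amanatidis et al. [ALMP24] asked for *local restrictions*, which can be checked on one ballot at a time. They showed that bounded vertex cover number suffices for a constant number of voters [ALMP24, Theorem 6]. Outside voting, the width of graph unions has been studied when the graphs are aligned adversarially [EMR17] and when a designer aligns two given graphs [ALQ+24].

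The vertex cover restriction serves Greta and Hugo, but Ines must give up almost all her dependencies. The tightness argument of [ALMP24] suggests that this is unavoidable, because a few matchings can form a grid. However, that argument only shows that one cannot allow *all* large matchings. A restriction may refer to the names of the issues, their locations or their order, and so allow some matchings while forbidding others. We ask how much such restrictions can achieve.

### 1.1. Our Contribution

We work in the setting of [ALMP24, Theorem 6], where dependency graphs have in-degree at most one. A restriction may be any set of labelled graphs, provided that it is the same for all voters. We measure it by the expected number of true dependencies a voter can declare when the issues are labelled at random. This models an organizer who does not know in advance which issues the voters will link.

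The first part of the paper (Section 3) gives the limits. Suppose that any three permitted graphs have a union of treewidth at most $w$. We prove that only $(O(w))^m$ of the $m^m$ dependency graphs on $m$ issues can be permitted. From a refined form of this count, we deduce that a voter with $\ell$ dependencies declares

$$O\big(\mathrm{cov}_w(G)+\sqrt{w\ell}\big)$$

of them in expectation, where $\mathrm{cov}_w(G)$ is the number she could declare under vertex cover number $w$. Under the Exponential Time Hypothesis (ETH), these bounds hold with constant $w$ for every restriction that is tractable for three voters and arbitrary domains. A weaker version holds for binary issues unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The second part (Section 4) attains the bound. The organizers announce an order of the issues and require a small vertex cover only for the dependencies that cross each point of the order. This generalizes the restriction of [ALMP24] and remains tractable for a constant number of voters. Under ETH, for three or more voters and arbitrary domains, it is optimal up to a constant factor *for every dependency graph simultaneously*. Thus Ines can declare about the square root of her dependencies instead of constantly many, and no more. With only two voters, she could declare them all.

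## 2. Preliminaries

There are $n$ voters and a set $[m]=\{1,\dots,m\}$ of issues. Issue $j$ has a finite domain $D_j$ of size at most $d$, and an *outcome* selects an alternative from each domain. We identify a loopless digraph with its set of arcs. Treewidth, pathwidth and vertex covers refer to the underlying simple undirected graph; see [CFK+15] for these notions and for ETH.

### 2.1. Voting Format

Throughout, a *dependency graph* is a loopless digraph on $[m]$ of in-degree at most one. This is the case $\Delta=1$ of [ALMP24]. Voter $i$ casts a dependency graph $G_i$ together with approval statements. If issue $b$ has no in-neighbor in $G_i$, she approves a subset of $D_b$. If $(a,b)\in G_i$, she approves a possibly empty subset of $D_b$ for each alternative in $D_a$.

She can therefore express any binary relation along an arc. She can also make an arc vacuous, by approving the same subset under every premise.

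### 2.2. Voting Rule

A voter is dissatisfied with an issue if she does not approve its selected alternative under the selected premise. Let $\delta_i(r)$ count the issues with which voter $i$ is dissatisfied in outcome $r$.

> **CMS**
>
> **Given:** A profile $P$ of ballots, of size $|P|$, and an integer $s$.
>
> **Output:** An outcome $r$ with $\sum_i\delta_i(r)\le s$, if one exists.

### 2.3. Local Restrictions

**Definition 1.** A *menu* is a nonempty set $\mathcal F$ of dependency graphs on $[m]$. Its *$n$-width* is the largest treewidth of a union of $n$ members, not necessarily distinct. A *local restriction* is a sequence $(\mathcal F_m)$ of menus, one for each $m$. It requires every voter in an election with $m$ issues to cast a graph from $\mathcal F_m$.

Menus need not be invariant under renaming issues, closed under subgraphs, or computable.

**Definition 2.** The *retention* of a dependency graph $G$ by a menu $\mathcal F$ is

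$$\rho(\mathcal F,G)=\mathbb E_\pi\Big[\max_{F\in\mathcal F}|F\cap\pi(G)|\Big],$$

where $\pi$ is a uniformly random permutation of $[m]$.

Retention is also a worst-case guarantee for a randomizing organizer. If she relabels the menu at random, every voter whose true graph is isomorphic to $G$ can declare $\rho(\mathcal F,G)$ dependencies in expectation. Conversely, by averaging, no distribution over menus guarantees all such voters more than the largest retention in its support. We also use width and retention for families of digraphs of arbitrary in-degree.

Let $\mathrm{cov}_k(G)$ be the largest number of arcs of $G$ incident with a set of at most $k$ issues. Then $\mathrm{cov}_1(G)=\deg(G)$, and $\mathrm{cov}_{jk}(G)\le j\,\mathrm{cov}_k(G)$ for all integers $j,k\ge1$.

A *star forest* is a dependency graph in which no issue is both a tail and a head. Every dependency graph contains a star forest with at least a quarter of its arcs: color the issues red or blue at random, and keep the arcs from red to blue.

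## 3. Intractability Results

We first evaluate the two structural restrictions discussed in [ALMP24].

**Observation 1.** *The menu of dependency graphs of vertex cover number at most $k$ has retention $\mathrm{cov}_k(G)$. The menu of dependency graphs inside one fixed graph of treewidth $w$ has retention at most $4w$.*

*Proof.* The first claim follows from the definitions. For the second, the fixed graph has at most $wm$ edges. Each of the at most $m$ arcs of $G$ lands on one of them with probability at most $2w/(m-1)$. ∎

To bound the retention of an arbitrary menu, we count its members. There are $m^m2^{O(m)}$ labelled graphs of constant treewidth [NSTW06], so counting unions shows that a menu of constant 3-width has at most $m^{m/3}2^{O(m)}$ members. We need to remove the factor $m^{m/3}$.

The next lemma shows that a suitable spanning forest of a graph of small treewidth, together with $O(1)$ bits per vertex, determines a sparse supergraph. Its formulation follows the container method [BMS15, ST15]. The recursive decomposition in its proof is the one used by Robertson and Seymour to approximate treewidth (see [CFK+15, Section 7.6]).

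**Lemma 1.** *Let $U$ be a set of $u$ vertices and let $w\ge1$. To every graph $H$ on $U$ of treewidth at most $w$, one can assign a forest $T(H)$ and a graph $W(H)$ on $U$ such that:*

1. *$T(H)\subseteq H\subseteq W(H)$, and $W(H)$ has at most $20wu$ edges;*
2. *for each forest $T$, at most $2^{9u}$ different graphs $W(H)$ arise from graphs $H$ with $T(H)=T$.*

*Proof.* Put $q=w+1$. For every $X\subseteq U$, there is a set of at most $q$ vertices whose removal leaves at most $|X|/2$ vertices of $X$ in each component of $H$ [CFK+15, Lemma 7.19]. Call it a *separator for $X$*. Write $N(Z)$ for the set of vertices outside $Z$ that have a neighbor in $Z$.

*The decomposition.* We recursively define connected vertex sets $Z$, called *pieces*, with $|N(Z)|\le6q$. Each piece has a *core* $S(Z)\subseteq Z$. The initial pieces are the components of $H$.

- If $|Z|<2q$, the piece is *small*. It has core $Z$, rank $0$, and no children.
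- Otherwise it is *large* and has rank $\lfloor\log_2(|Z|/q)\rfloor\ge1$. Take a separator for $Z$ and a separator for $N(Z)$. Choose a core of exactly $2q$ vertices of $Z$, including all vertices of these separators that lie in $Z$. The children of $Z$ are the components of $H[Z\setminus S(Z)]$.

A child $Z'$ is connected and avoids both separators. The first separator gives $|Z'|\le|Z|/2$, so $Z'$ has smaller rank than $Z$. The second gives $|N(Z')\cap N(Z)|\le|N(Z)|/2+q\le4q$. Since

$$N(Z')\subseteq S(Z)\cup N(Z), \tag{1}$$

we obtain $|N(Z')|\le6q$, as required.

The cores partition $U$. Give each vertex the rank of the piece in whose core it lies, and let $U_j$ be the set of vertices of rank at most $j$. If $Z$ has rank $j$, then the vertices of $S(Z)$ have rank $j$ and those of $Z\setminus S(Z)$ have smaller rank. By (1), the vertices of $N(Z)$ lie in cores of proper ancestors of $Z$, so they have larger rank. Hence *the pieces of rank $j$ are exactly the components of $H[U_j]$ that contain a vertex of rank $j$.*

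*The two graphs.* Take a maximal spanning forest of $H[U_0]$, extend it to one of $H[U_1]$, and so on. The result is $T(H)$. For every $j$, the graphs $T(H)[U_j]$ and $H[U_j]$ have the same components.

To form $W(H)$, do the following for each piece $Z$.

- If $Z$ is large or has no parent, join every vertex of $S(Z)$ to every other vertex of $S(Z)\cup N(Z)$.
- If $Z$ is small and has parent $Z^+$, join every vertex of $Z$ to every other vertex of $Z\cup S(Z^+)\cup N(Z^+)$.

This creates at most $10qu\le20wu$ edges. Consider an edge $xy$ of $H$, where $x\in S(Z)$ and the rank of $y$ is at least that of $x$. Then $y\in S(Z)\cup N(Z)$, so $xy$ belongs to $W(H)$, using (1) in the second case. This proves the first property.

*The count.* Fix $T(H)$. Pieces of a given rank $j\ge1$ are disjoint, have at least $2^jq$ vertices, and have cores of size $2q$. So at most $2u/2^j$ vertices have rank $j$, and the ranks of all vertices sum to at most $4u$. There are therefore at most $\binom{5u}{u}\le2^{5u}$ possible rank functions. Together with $T(H)$, the rank function determines all pieces, their cores and their parents.

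It remains to specify $N(Z)$ for the large pieces, of which there are at most $u/(2q)$. Proceed from parents to children. An initial piece has no neighbors, and by (1) every other piece has at most $2^{8q}$ possible neighborhoods. This gives at most $2^{4u}$ choices in total, after which $W(H)$ is determined. ∎

Three graphs with $t$ arcs each, on the same $2t$ vertices, have $3t$ arcs between them, while a forest has fewer than $2t$ edges. So one of the three has a third of its arcs outside the forest, and Lemma 1 describes those arcs cheaply. This is why three voters suffice.

**Theorem 1.** *Let $K=2^{102}$ and $w\ge1$. Let $\mathcal X$ be a family of loopless digraphs with $t$ arcs each, on a common set of at most $2t$ vertices. If $\mathcal X$ has 3-width at most $w$, then $|\mathcal X|\le(Kw)^t$. Consequently, a menu on $m$ issues of 3-width at most $w$ has at most $(4Kw)^m$ members.*

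*Proof.* We use induction on $t$, the case $t=0$ being trivial. For each triple $(X_1,X_2,X_3)\in\mathcal X^3$, apply Lemma 1 to the underlying graph $H$ of its union. Represent each edge of $T(H)$ by one arc of one $X_i$. This gives sets $Y_i\subseteq X_i$ with $|Y_1|+|Y_2|+|Y_3|<2t$, so some $Y_i$ has fewer than $2t/3$ arcs.

One index, say $i=3$, has this property for at least a third of the triples. By averaging, we can fix $X_1$ and $X_2$ so that $|Y_3|<2t/3$ for at least $|\mathcal X|/3$ choices of $X_3$. We count these choices for a given value $t'=|Y_3|$.

- There are at most $2^{2t}$ choices for the pair $(Y_1,Y_2)$.
- There are at most $2^{2t}$ choices for the set of endpoints of $Y_3$, which has at most $2t'$ elements. The possible graphs $Y_3$ on this set are subgraphs of members of $\mathcal X$, so they form a family of 3-width at most $w$. By induction, there are at most $(Kw)^{t'}$ of them.
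- The sets $Y_1,Y_2,Y_3$ determine $T(H)$, which leaves at most $2^{18t}$ choices for $W(H)$.
- The edges of $W(H)$ support at most $80wt$ arcs. Since $t-t'>t/3$, the number of choices for $X_3\setminus Y_3$ is at most $\binom{80wt}{t-t'}\le(240ew)^{t-t'}\le2^{10t}w^{t-t'}$.

There are at most $t$ values of $t'$, so

$$|\mathcal X|\le3t\cdot2^{32t}K^{2t/3}w^t\le2^{34t}\,2^{68t}\,w^t=(Kw)^t.$$

For a menu, group the members by their number $t\le m$ of arcs and by their set of endpoints. This bounds their number by $(m+1)2^m(Kw)^m\le(4Kw)^m$. ∎

We now turn this count into a bound on retention. The argument uses no complexity assumption.

**Theorem 2.** *Let $\mathcal F$ be a nonempty family of loopless digraphs on $[m]$ of 3-width at most $w$, where $w\ge1$ is an integer. For every dependency graph $G$ with $\ell$ arcs,*

$$\rho(\mathcal F,G)\le125K\big(\mathrm{cov}_w(G)+\sqrt{w\ell}\big).$$

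*Proof.* Assume $\ell\ge1$, and write $\gamma=\mathrm{cov}_w(G)$ and $\beta=\gamma+\sqrt{w\ell}$. Delete all arcs leaving the $\min(w,m)$ issues of largest out-degree. This deletes at most $\gamma$ arcs. In the remaining graph $G_0$, every issue $a$ has out-degree $o_a\le\gamma/w$.

Call a graph *admitted* if it is contained in a member of $\mathcal F$. Let $\sigma$ be the largest number of arcs in a star forest $Y\subseteq G_0$ for which $\pi(Y)$ is admitted. Since every dependency graph contains a star forest with a quarter of its arcs,

$$\rho(\mathcal F,G)\le\gamma+4\,\mathbb E[\sigma]. \tag{2}$$

Fix a star forest $Y\subseteq G_0$ with $t\ge1$ arcs, of which $t_a$ leave issue $a$. Its $t$ heads are distinct, and none of them is a tail. Condition on the image under $\pi$ of each tail, and on the image of the *set* of heads. Then $\pi(Y)$ is uniformly distributed over $t!/\prod_a t_a!$ graphs on a fixed set of at most $2t$ vertices. By Theorem 1, at most $(Kw)^t$ of them are admitted. Hence

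$$\Pr[\pi(Y)\text{ is admitted}]\le\frac{(Kw)^t}{t!}\prod_a t_a!.$$

At most $\prod_a\binom{o_a}{t_a}$ star forests have a given sequence $(t_a)$. A union bound gives

$$\Pr[\sigma\ge t]\le\frac{(Kw)^t}{t!}\sum_{t_1+\dots+t_m=t}\ \prod_a o_a^{t_a}.$$

Put $\lambda=2(\gamma/w+\ell/t)$, so that $o_a/\lambda\le1/2$ for all $a$. Since $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$, the sum is at most

$$\lambda^t\prod_a(1-o_a/\lambda)^{-1}\le\lambda^te^{2\ell/\lambda}\le(e\lambda)^t.$$

Using $t!\ge(t/e)^t$ and $2e^2<15$, we obtain

$$\Pr[\sigma\ge t]\le\Big(15K\Big(\frac{\gamma}{t}+\frac{w\ell}{t^2}\Big)\Big)^t.$$

If $t\ge30K\beta$, then $\gamma/t+w\ell/t^2\le\beta/t$, and this probability is at most $2^{-t}$. Thus $\mathbb E[\sigma]\le30K\beta+1$. By (2), $\rho(\mathcal F,G)\le\beta+120K\beta+4\le125K\beta$. ∎

Theorem 2 limits restrictions that work by bounding treewidth. We next show that, under ETH, every tractable restriction bounds it. This adapts the hardness direction of [MP21] to three prescribed graphs.

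We use a theorem of Marx [Mar10], in the form stated in [CDNW24, Section 1.3]. Under ETH there is a constant $\alpha>0$ such that, for every fixed graph $H$ of treewidth $\tau\ge2$, the 2-CSP instances with constraint graph $H$ cannot be decided in time $O(N^{\alpha\tau/\log\tau})$. Here $N$ is the total size of the domains.

**Theorem 3.** *Assume ETH and fix $n\ge3$. Suppose that, under a local restriction $(\mathcal F_m)$, CMS with $n$ voters and arbitrary domains can be solved in time $f(m)|P|^c$, for some function $f$ and constant $c\ge2$. Then all the menus $\mathcal F_m$ have 3-width at most some $w=O(c\log c)$. In particular, for all $m$ and all dependency graphs $G$ with $\ell$ arcs,*

$$|\mathcal F_m|=2^{O(m)}\qquad\text{and}\qquad\rho(\mathcal F_m,G)=O\big(\deg(G)+\sqrt{\ell}\big),$$

*where the constants depend only on $c$.*

*Proof.* Fix $m$ and $F_1,F_2,F_3\in\mathcal F_m$ whose union $H$ has treewidth $\tau\ge2$. Given a 2-CSP instance with constraint graph $H$, take its variables as issues. For $i\le3$, voter $i$ casts $F_i$. Along each arc she expresses the constraint of the underlying edge, and she approves every alternative of the issues that have no in-neighbor. Any further voter casts $F_1$ and approves everything.

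An outcome has total dissatisfaction zero exactly when it satisfies the instance. As $m$ and $n$ are fixed, the profile has size $O(N^3)$, and the instance is decided in time $O(N^{3c})$. Therefore $\alpha\tau/\log\tau<3c$, which gives $\tau=O(c\log c)$. The remaining claims follow from Theorems 1 and 2. ∎

This reduction uses large domains. For binary issues, logarithmic treewidth is still tractable, so the same conclusion cannot be expected. Even so, no polynomial improvement is possible for all large $m$.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Suppose that, under $(\mathcal F_m)$, CMS with three voters and binary issues can be solved in polynomial time. Then for every $\varepsilon>0$ there are infinitely many $m$ such that $\rho(\mathcal F_m,G)\le m^{\varepsilon}\big(\deg(G)+\sqrt{|G|}\big)$ for all dependency graphs $G$ on $[m]$.*

*Proof.* Suppose that the conclusion fails for some $\varepsilon$. By Theorem 2, for every large $m$ there are $F_1,F_2,F_3\in\mathcal F_m$ whose union $H$ has treewidth $\Omega(m^\varepsilon)$. We use three known facts.

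- For some constant $\eta>0$, every graph of treewidth $\tau$ has a square grid minor of side $\Omega(\tau^\eta)$ [CC16].
- Given a planar graph with $N$ vertices and maximum degree three, a subdivision of it inside a grid of side $O(N)$ can be found in polynomial time [TT89].
- Vertex Cover is NP-hard on planar graphs of maximum degree three [GJ77].

Let $Q$ be such a planar graph, with $N$ vertices, none of them isolated. Take $m$ to be a sufficiently large polynomial in $N$. Use $F_1,F_2,F_3$ and a model of the grid minor in $H$ as advice. Subdivide every edge of $Q$ twice and embed the result in the grid. Since degrees are at most three, the minor model yields, in polynomial time, a subdivision of $Q$ inside $H$. Each edge $uv$ of $Q$ becomes a path $u=x_0,x_1,\dots,x_h=v$ with $h\ge3$.

All issues have domain $\{0,1\}$. On each path, impose the constraint $x_1\vee x_2$ on the second edge and equality on every other edge. For each vertex $v$ of $Q$, choose a neighbor $v'$ in the subdivision and impose $v'=0$. The vertices $v'$ are distinct.

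Voter $i$ casts $F_i$. Assign each edge constraint to one arc, of one voter, that lies on this edge. As in-degrees are at most one, different constraints use different voter–issue pairs. Each $v'$ has degree two in the subdivision, so some voter has no constraint at $v'$ yet. She approves only $0$ there, under every premise. At all remaining voter–issue pairs, everything is approved. Total dissatisfaction now equals the number of violated constraints.

Given a vertex cover $S$ of $Q$, give value $1$ to $S$ and $0$ to the other vertices of $Q$, and extend along the equalities. Exactly $|S|$ constraints are violated.

Conversely, take any outcome and let $S$ be the set of vertices of $Q$ with value $1$. For each $v\in S$, either $v=v'$ or $v'=0$ is violated. For each edge with no endpoint in $S$, some edge constraint on its path is violated. These violations are all distinct. Adding to $S$ one endpoint of each uncovered edge therefore gives a vertex cover of size at most the dissatisfaction.

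The optimum of CMS thus equals the vertex cover number of $Q$, and $\mathrm{NP}\subseteq\mathrm{P/poly}$ follows. ∎

## 4. Tractability Results

By Observation 1, the restriction of [ALMP24] accounts for the first term in Theorem 2. We now show that the second term can be achieved as well (Section 4.1), and then examine the role of the number of voters (Section 4.2).

### 4.1. Restricting Dependencies Along an Agenda

Think of $1,\dots,m$ as the order in which the issues appear on the ballot.

**Definition 3.** For $k\ge1$, the *agenda menu* $\mathcal A_{m,k}$ consists of the dependency graphs in which, for every $j$, the arcs between $[j]$ and $[m]\setminus[j]$, in either direction, have a vertex cover of size at most $k$.

This menu contains every dependency graph of vertex cover number at most $k$. It also lets a voter cut the agenda into consecutive blocks of her choice and use $k$ key issues within each block. Different voters may choose different blocks. Membership is checked by computing a minimum vertex cover in each of $m-1$ bipartite graphs.

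By König's theorem, the condition says that the agenda has *matching width* at most $k$, in the sense of Razgon [Raz14]. Matching width is known to be linearly related to pathwidth [Raz16]. We include the short argument, since we need the decomposition explicitly.

**Theorem 5.** *The menu $\mathcal A_{m,k}$ has $n$-width at most $2nk$. Under it, CMS with $n$ voters can be solved in time $d^{2nk+1}|P|^{O(1)}$.*

*Proof.* Let $H$ be the union of $n$ members. Call $(L,R)$ a *$j$-separation* if $[j]\subseteq L\subseteq[m]$, $[m]\setminus[j]\subseteq R\subseteq[m]$, and every edge of $H$ lies inside $L$ or inside $R$. Its *order* is $|L\cap R|=|L|+|R|-m$.

The set $L\cap R$ covers the edges leaving $[j]$. Conversely, adding a cover of these edges to both $[j]$ and its complement gives a $j$-separation. So a $j$-separation of minimum order can be found in polynomial time, and its order is at most $nk$.

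We make these separations nested. Start from $(L_0,R_0)=(\emptyset,[m])$. Given a minimum $(j-1)$-separation $(L_{j-1},R_{j-1})$ and a minimum $j$-separation $(L,R)$, set

$$(L_j,R_j)=(L_{j-1}\cup L,\ R_{j-1}\cap R).$$

This is a $j$-separation, and $(L_{j-1}\cap L,\ R_{j-1}\cup R)$ is a $(j-1)$-separation. Their orders have the same sum as those of the two given separations, so both are minimum.

Put $B_j=L_j\cap R_{j-1}$ for $j\in[m]$, and note that $j\in B_j$. The sets $L_j$ increase and the sets $R_j$ decrease, so each issue lies in consecutive bags. For an edge, take the least $j$ such that $L_j$ contains it. The edge then lies in $R_{j-1}$, and hence in $B_j$. Finally,

$$B_j\subseteq(L_{j-1}\cap R_{j-1})\cup\{j\}\cup(L_j\cap R_j).$$

We have a path decomposition of width at most $2nk$. Total dissatisfaction is a sum of terms that each depend on one vertex or one edge of $H$, so standard dynamic programming gives the stated running time. ∎

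Among $\ell$ random intervals, one can typically find $\Theta(\sqrt{\ell})$ pairwise disjoint ones [JSW90]. This is essentially the case of the next theorem in which $G$ is a matching and $k=1$.

**Theorem 6.** *For every dependency graph $G$ with $\ell\ge k$ arcs,*

$$\rho(\mathcal A_{m,k},G)\ge\frac1{21}\big(\mathrm{cov}_k(G)+\sqrt{k\ell}\big).$$

*Proof.* The retention is at least $\mathrm{cov}_k(G)$, so it suffices to show that it is at least $\sqrt{k\ell}/20$. Fix a star forest $Y\subseteq G$ with at least $\ell/4$ arcs. Generate $\pi$ by giving the issues independent uniform positions in $[0,1)$ and sorting them. Divide $[0,1)$ into

$$z=\big\lceil\sqrt{2\ell/k}\,\big\rceil\le\tfrac52\sqrt{\ell/k}$$

equal intervals. Call an interval *good* if the arcs of $Y$ with both ends in it have at most $k$ distinct tails. Keep the arcs of $Y$ that lie inside good intervals. Each cut of the agenda splits at most one interval, so the image of the kept graph belongs to $\mathcal A_{m,k}$.

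An arc $(a,b)\in Y$ lies inside some interval with probability $1/z$. Condition on its lying inside a given interval $J$. Every arc of $Y$ with a tail other than $a$ avoids both $a$ and $b$, and so lies inside $J$ with probability $1/z^2$. The expected number of such arcs inside $J$ is at most $\ell/z^2\le k/2$. By Markov's inequality, there are at most $k-1$ of them with probability at least $1/2$, and then $J$ is good.

The expected number of kept arcs is therefore at least $\ell/(8z)\ge\sqrt{k\ell}/20$. ∎

Combining the two parts of the paper gives our main conclusion.

**Corollary 1.** *For every dependency graph $G$ with $\ell\ge k$ arcs,*

$$\rho(\mathcal A_{m,k},G)=\Theta\big(\mathrm{cov}_k(G)+\sqrt{k\ell}\big),$$

*with absolute constants. Moreover, assume ETH, fix $n\ge3$, and let $(\mathcal F_m)$ be any local restriction under which CMS with $n$ voters and arbitrary domains is solvable in polynomial time. Then there is a constant $C$ such that*

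$$\rho(\mathcal F_m,G)\le C\cdot\rho(\mathcal A_{m,1},G)\qquad\text{for all } m \text{ and all dependency graphs } G.$$

*Proof.* The first claim follows from Theorem 6, and from Theorem 2 with the bound $w=6k$ given by Theorem 5. The second follows from Theorem 3 and from Theorem 6 with $k=1$. ∎

### 4.2. Varying the Number of Voters

The width in Theorem 5 grows linearly with $n$. When there are enough issues, no menu of that $n$-width has asymptotically better retention, even as $n$ grows.

**Corollary 2.** *Let $n\ge3$ and $k\ge1$, and let $\mathcal F$ be a menu of $n$-width at most $2nk$. If $G$ is a dependency graph with $\ell\le m/n$ arcs, then $\rho(\mathcal F,G)=O(\mathrm{cov}_k(G)+\sqrt{k\ell})$, with an absolute constant.*

*Proof.* Put $p=\lfloor n/3\rfloor$, so that $n\le5p$. The family $\mathcal F^*$ of unions of $p$ members of $\mathcal F$ has 3-width at most $10pk$. Since $2p\ell\le m$, we can form a dependency graph $G^*$ on $[m]$ from $p$ vertex-disjoint copies of the arcs of $G$. Under a random permutation, each copy is distributed as $\pi(G)$. Choosing a best member of $\mathcal F$ for each copy shows that $\rho(\mathcal F^*,G^*)\ge p\,\rho(\mathcal F,G)$.

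Any $10pk$ vertices of the copies can be split into at most $11p$ groups, each having at most $k$ vertices and lying in one copy. So $\mathrm{cov}_{10pk}(G^*)\le11p\,\mathrm{cov}_k(G)$. Apply Theorem 2 to $\mathcal F^*$ and $G^*$, which has $p\ell$ arcs, and divide by $p$. ∎

Finally, the limits of Section 3 need both that there are three voters and that they share a menu.

**Observation 2.** *For two voters, there is a tractable local restriction that retains every matching in full. If $n$ voters may have different menus and $m\ge2n$, there are menus under which CMS is tractable and each voter has retention $\Omega(\ell/n^2)$ for every dependency graph with $\ell$ arcs.*

*Proof.* For the first claim, allow all matchings. A union of two consists of paths and cycles, so it has treewidth at most two.

For the second, give the voters disjoint sets of $\lfloor m/n\rfloor$ issues, and let each cast any dependency graph inside her set. An arc lands in a given set with probability $\Omega(1/n^2)$. Every component of the union has at most one cycle, so the treewidth is again at most two. ∎

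## 5. Conclusions and Future Work

For in-degree one and a constant number of voters, the vertex cover restriction can be relaxed so that a voter declares $\Theta(\deg(G)+\sqrt{\ell})$ of her dependencies in expectation, instead of $\Theta(\deg(G))$. Under ETH, for three or more voters and arbitrary domains, no common restriction on dependency graphs improves on this by more than a constant factor while remaining tractable. Larger gains must come from elsewhere: prior knowledge of which issues are related, different menus for different voters, or restrictions on the approval statements, such as the group-dichotomous ballots of [ALMP24].

Our bounds are asymptotic, and we have not tried to optimize the constant $K$. Besides finding the right constants, three questions remain: (a) whether, for binary issues, the factor $m^\varepsilon$ in Theorem 4 can be replaced by $O(\log m)$ under a standard assumption; (b) what the optimal retention is for two voters on graphs other than matchings; and (c) how much welfare is lost through the dependencies that voters cannot declare.
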